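\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\sign}{\operatorname{sign}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{The value of noisy node features in graphon estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Su, Wong and Lee proposed a graphon estimator that uses node features. Their error bound shows no gain in rate from the features, which they attributed to the flexibility of their model. This paper studies how much any estimator can gain, with no limit on computation. The features are bounded functions of the latent labels plus Gaussian noise, with fixed dimension and noise level, and the risk is the leave-one-out squared error. Every estimator that uses the features of $n$ nodes can be turned into one that sees $n+m$ nodes and no features, at an extra risk of $O((n+m)/m^2)$ for all graphons simultaneously. For large $n$ this order, capped at one, is optimal for every $m$. For a fixed, known graphon bounded away from $0$ and $1$, a rate $n^{-\beta}$ with $\beta\ne2$ is attainable with features if and only if it is attainable without them. At $\beta=2$ the features can gain a factor $\log n$ along a subsequence, and no more. In contrast, for a known block model that changes with $n$, one feature with any fixed noise level can lower the optimal risk from order $n^{-1}\log n$ to $O(n^{-41/40})$.
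\end{abstract}

\section{Introduction}

A graphon describes a random network through latent node labels. Node $i$ receives a uniform label $u_i$, and nodes $i$ and $j$ are linked with probability $P_{ij}=w(u_i,u_j)$. The labels are hidden, and the statistical task is to estimate the probabilities $P_{ij}$.

Many networks come with node features, which may carry information about the labels. \citet{su} model the feature vector of a node as a noisy function of its label. Their Feature Assisted Neighborhood Smoothing (FANS) adds a feature distance to the method of \citet{nbs}. It does better in simulations, but its error bound is of order $\sqrt{\log n/n}$ at best, whether or not the features are used. They suspect that a gain in rate is missing because their feature model is so flexible, and they suggest that the benefit of features lies in finite samples.

An upper bound for one method cannot decide either point. Neither can the minimax rate over their whole model, since that model contains useless features. We need to know how much the best method can gain when the graphon and the features are as favorable as possible.

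The main contribution of this paper is a pair of lower bounds on the risk of every feature assisted estimator, for bounded features with Gaussian noise, together with examples that attain them. Both bounds compare with estimation without features, and neither assumes smoothness. The first converts features into additional nodes. The second compares the two optimal rates at a single graphon bounded away from $0$ and $1$. We also show that at a given sample size the gain can be polynomially large, under the assumptions of \citet{su}.

Section~\ref{sec:background} sets up the problem and reviews earlier work. Section~\ref{sec:method} explains how to remove the features from an estimator. The lower bounds are stated in Section~\ref{sec:theory} and two constructions in Section~\ref{sec:examples}. Section~\ref{sec:discussion} discusses their scope, and the appendix contains the proofs.

\section{Background}\label{sec:background}

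\subsection{Graphon, features, and risk}

A graphon is a symmetric measurable function $w:[0,1]^2\to[0,1]$. The adjacency matrix $\bm A$, which has zero diagonal, and the features $\bm X_i\in\mathbb R^p$ are generated by
\begin{equation}\label{eq:model}
u_i\stackrel{iid}{\sim}\text{Uniform}(0,1),\qquad
A_{ij}\mid \bm u\stackrel{ind}{\sim}\text{Bernoulli}(P_{ij})\quad(i<j),\qquad
\bm X_i=f(u_i)+\bm e_i .
\end{equation}
The $\bm e_i\sim N(0,\sigma^2I_p)$ are independent of each other and of $(\bm u,\bm A)$. The function $f$ is measurable with $\|f(u)\|^2\le pM$, and $\sigma,M>0$. This is the model of \citet{su}, with their smoothness conditions dropped and their sub-Gaussian noise taken to be Gaussian. In asymptotic statements $\sigma,p,M$ are fixed. We write
\[
\kappa=\frac p2\log\Big(1+\frac M{\sigma^2}\Big)
\]
for the capacity of the feature channel, and $Z_i=w(u_i,\cdot)\in L^2[0,1]$ for the graphon slice of node $i$.

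\begin{definition}[Estimator]
An estimator of size $n$ is a $[0,1]$-valued function $\hat P$ of $\bm X_1,\dots,\bm X_n$ and of the entries $A_{ij}$, $i<j\le n$, other than $A_{12}$. Its risk is $\MSE(\hat P;w,f)=\E(\hat P-P_{12})^2$. It is \emph{featureless} if it ignores the $\bm X_i$, and then we omit $f$.
\end{definition}

By exchangeability, this risk is the mean squared error over all pairs when each pair is left out in turn. If $w\le1-\eta$, a rule that does use $A_{12}$ has risk at least $\eta$ times that of the same rule run with $A_{12}$ set to $0$. For such graphons, optimal rates are therefore the same under the off-diagonal Frobenius loss.

\begin{definition}[Optimal risks]
For a class $\mathcal C$ of pairs $(w,f)$, let $R^X_n(\mathcal C)=\inf_{\hat P}\sup_{\mathcal C}\MSE(\hat P;w,f)$, where $\hat P$ ranges over estimators of size $n$. Let $R_n(\mathcal C)$ be the same quantity for featureless estimators. When $\mathcal C$ is a single pair we write $R_n^X(w,f)$ and $R_n(w)$, and call them \emph{oracle risks}.
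\end{definition}

These risks are nonincreasing in $n$. The oracle risks are attained by posterior means that know $w$ and $f$ but not the labels.

\subsection{Related work}

\citet{gao} found the minimax rate without features. It is $\log n/n$ for Lipschitz graphons and $K^2/n^2+\log K/n$ for models with $K$ blocks. \citet{klopp} extended this theory to sparse networks. \citet{xu} and \citet{luo} study what can be achieved efficiently, a question we do not consider.

The value of node information has mostly been studied in block models. \citet{saad} showed that $o(\log n)$ features of fixed quality leave the exact recovery threshold for two communities unchanged. \citet{deshpande} found that high-dimensional covariates move the weak recovery threshold. \citet{kanade} showed that a small fraction of revealed labels can help when there are many communities. These results concern particular parametric families. We know of no earlier comparison that covers arbitrary graphons and arbitrary estimators.

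Our proofs borrow several ideas. The aggregation step is the mirror averaging of \citet{jrt}, which extends work of Catoni and Yang. Holding out a diagonal block of $\bm A$ follows \citet{owen} and \citet{chen}. Relating learning curves to mutual information is classical \citep{haussler,yang}. Appendix~\ref{app:sharp} uses random coding and the soft covering argument of \citet{wyner}. Theorem~\ref{thm:finite} rests on an all-or-nothing transition, and its overlap bound has the form used by \citet{nwz}. Their theorem locates such a transition in Gaussian models up to a factor $1+o(1)$. Our example needs a finer analysis, because the feature moves the transition by a factor of only $1+O(1/\log n)$.

\subsection{Our contribution}

In model \eqref{eq:model}, no restriction on the pairs $(w,f)$ lets features improve a minimax rate $n^{-\beta}$ with $\beta\le1$ (Corollary~\ref{cor}). For optimal estimators and these rates, the flexibility of the model is thus not what prevents a gain. Theorems~\ref{thm:exchange} and~\ref{thm:sharp} determine, up to constants, how many nodes the features can be worth. Theorem~\ref{thm:oracle} treats all polynomial oracle rates at a fixed graphon bounded away from $0$ and $1$, and finds exactly one exceptional exponent. Theorem~\ref{thm:finite} confirms that a finite sample benefit exists and can be polynomially large.

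\section{Methodology}\label{sec:method}

\subsection{Feature imputation by aggregation}

Let $\hat P$ be any estimator of size $n\ge3$, such as a leave-one-out version of FANS. Suppose that we observe a network on $N=n+m$ nodes without features, and that $w\le\rho$ for a known $\rho\in(0,1]$. The choice $\rho=1$ is always allowed. We treat the whole missing feature array $x\in(\mathbb R^p)^N$ as a tuning parameter of $\hat P$. The array carries at most $N\kappa$ nats of information, while the additional nodes supply about $m^2/2$ pairs on which to tune it.

Let $T=\{1,\dots,n-2\}$, and let $V$ be the other $m+2$ nodes. List the $J=\binom{m+2}2$ pairs in $V$ as $(i_t,j_t)$, and put $Y_t=A_{i_tj_t}$. Let $\bm A'$ consist of the entries with an endpoint in $T$. Algorithm~\ref{alg} uses a prior $\Pi$ on $x$, defined below, that depends on $\bm A'$ only.

\begin{algorithm}[ht]
\caption{The featureless version $\tilde P$ of $\hat P$}\label{alg}
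\begin{algorithmic}[0]
\State \textbf{Input}: $\bm A$ on $N$ nodes, the rule $\hat P$, and $\rho,\sigma,p,M$.
\State Step 1: Let $a_t(x)$ be $\min(\hat P,\rho)$, computed on the nodes $(i_t,j_t,1,\dots,n-2)$ with features taken from $x$.
\State Step 2: With $\alpha=1/(5\rho)$, define probability measures $\Pi_t(dx)\propto\exp\{-\alpha\sum_{s<t}(a_s(x)-Y_s)^2\}\,\Pi(dx)$.
\State Step 3: Put $b_t=\int a_t\,d\Pi_t$. This does not use $Y_t$.
\State Step 4: For each $t$, renumber the nodes by a fixed permutation that sends the target pair to $(i_t,j_t)$, and compute $b_t$. Output the average $\tilde P$ of these $J$ numbers.
\end{algorithmic}
\end{algorithm}

\subsection{Defining the prior}

Nodes with similar slices tend to have similar feature distributions, and the prior exploits this. We use the dissimilarity of \citet{nbs} that also underlies FANS,
\[
\tilde d(i,l)=\max_{k\in T\setminus\{i,l\}}\frac1{|T|}\Big|\sum_{j\in T}(A_{ij}-A_{lj})A_{kj}\Big| ,
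\]
where an empty maximum is $0$. For $L\ge1$, let $c_L(i)$ be the first minimizer of $\tilde d(i,l)$ over $l\le\min(L,n-2)$.

The probability laws on the ball $\{\|x\|^2\le pM\}$ form a compact space under the Wasserstein distance $W_2$. Fix a countable dense subset $\mathcal V$, and write $\Phi=N(0,\sigma^2I_p)$. For $\bm\nu=(\nu_1,\dots,\nu_L)\in\mathcal V^L$, let $\Pi_{\bm\nu}=\bigotimes_{i\le N}(\nu_{c_L(i)}*\Phi)$. Fix positive weights $\omega_{\bm\nu}$ on $\bigcup_L\mathcal V^L$ that sum to $1/2$ and do not depend on $n$ or $m$. The prior is
\[
\Pi=\tfrac12\,N\big(0,(M+\sigma^2)I_p\big)^{\otimes N}+\sum_{\bm\nu}\omega_{\bm\nu}\Pi_{\bm\nu}.
\]

\section{Theoretical Results}\label{sec:theory}

The estimator $\tilde P$ knows neither $w$ nor $f$. Nevertheless, it competes with $\hat P$ at every pair.

\begin{theorem}[Exchanging features for nodes]\label{thm:exchange}
Let $n\ge3$, $m\ge1$ and $N=n+m$. For every estimator $\hat P$ of size $n$, every $w\le\rho$ and every $f$ as in \eqref{eq:model},
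\[
\MSE(\hat P;w,f)\ \ge\ \MSE(\tilde P;w)-\frac{10\rho\,D_{n,m}(w,f)}{m^2},
\]
where $D_{n,m}$ does not depend on $\hat P$ and has the following properties.
\begin{itemize}
\item[(a)] $D_{n,m}(w,f)\le N\kappa+1$.
\item[(b)] For each fixed $(w,f)$, $\sup_{m}D_{n,m}(w,f)/N\to0$ as $n\to\infty$.
\end{itemize}
\end{theorem}

As in \citet{su}, call $w$ piecewise Lipschitz if $[0,1]$ splits into finitely many intervals such that $w$ is Lipschitz on the interior of each product of two of them.

\begin{corollary}\label{cor}
\begin{itemize}
\item[(a)] For every class $\mathcal C$, $R_n^X(\mathcal C)\ge R_{n+m}(\mathcal C)-10(N\kappa+1)/m^2$. In particular, if $0<\beta\le1$ and $R_n^X(\mathcal C)=O(n^{-\beta})$, then $R_n(\mathcal C)=O(n^{-\beta})$.
\item[(b)] Let $\hat P_n$ be any sequence of estimators of size $n$, and take $m=\lceil\varepsilon n\rceil$ for a fixed $\varepsilon>0$. Fix $f$ and a piecewise Lipschitz $w$ that is bounded away from $0$ and $1$ and is not piecewise constant. Then $\MSE(\tilde P_n;w)\le(1+o(1))\,\MSE(\hat P_n;w,f)$.
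\end{itemize}
\end{corollary}

Part (b) concerns constants as well as rates. At such a graphon, the features are eventually worth less than any fixed percentage of additional nodes, up to a factor $1+o(1)$ in risk.

An additive bound says nothing about rates much faster than $1/n$. For oracle risks we can cover these too. We compare both risks with a regression problem in which only one label is unknown.

\begin{definition}[Learning curve]
Add a node $0$ and let $\mathcal Y_k=(u_j,A_{0j})_{1\le j\le k}$. The learning curve of $w$ is $G_k=\E\|Z_0-\E(Z_0\mid\mathcal Y_k)\|^2$, $k\ge0$.
\end{definition}

\begin{theorem}[Oracle rates]\label{thm:oracle}
Fix any graphon with $\eta\le w\le1-\eta$ for some $\eta>0$, and any $f$ as in \eqref{eq:model}.
\begin{itemize}
\item[(a)] For $n\ge4$,
\[
R_n^X(w,f)\le R_n(w)\le\frac{32\,e^{pM/\sigma^2}}{\eta\,n^2}\sum_{k=2}^nk\,R_k^X(w,f).
\]
\item[(b)] For every $\beta>0$ with $\beta\ne2$, the statements $R_n^X(w,f)=O(n^{-\beta})$, $R_n(w)=O(n^{-\beta})$ and $G_n=O(n^{-\beta})$ are equivalent.
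\item[(c)] If $R_n^X(w,f)=O(n^{-2})$, then $R_n(w)=O(n^{-2}\log n)$. For all $\sigma,p,M$ there is a pair $(w,f)$ with $1/4\le w\le3/4$ such that
\[
R_n^X(w,f)=O(n^{-2})\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{n^2R_n(w)}{\log n}>0 .
\]
\end{itemize}
\end{theorem}

The exception in (c) comes from approximate symmetries. When two communities are almost interchangeable, the network may separate them without telling which is which, and a feature settles this at once. Each such ambiguity can cost order $n^{-2}$. Our example has order $\log n$ of them at the same sample size.

\section{Examples}\label{sec:examples}

\subsection{Sharpness of the exchange rate}

Algorithm~\ref{alg} validates on only about $m^2/2$ of the more than $nm$ additional pairs. This looks wasteful, but the resulting order cannot be improved.

\begin{theorem}\label{thm:sharp}
There are $c>0$ and $n_0$, depending only on $\sigma$ and $M$, such that for all $n\ge n_0$ and $m\ge1$ some finite class $\mathcal C$ of block models with features satisfies
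\[
R_{n+m}(\mathcal C)-R_n^X(\mathcal C)\ \ge\ c\min\Big\{1,\frac{n+m}{m^2}\Big\}.
\]
\end{theorem}

To replace the features within a small additive error $\Delta$ in every class, order $\sqrt{n/\Delta}+1/\Delta$ additional nodes are therefore necessary and sufficient. At a fixed small accuracy this is order $\sqrt n$. For $m<n$ our example has $\{0,1\}$-valued graphons, so in that range the theorem is specific to the leave-one-out risk.

\subsection{A polynomial gain from one noisy feature}

The additional nodes are needed even within the assumptions of \citet{su}, which allow pieces of any length much larger than $\sqrt{\log n/n}$. The next example uses one of the features from their simulations.

\begin{theorem}\label{thm:finite}
Let $p=1$ and $f(u)=\cos(\pi u)$, and fix any $\sigma>0$. For large $n$ there is a block model $w_n$ with at most $n^{1/4}$ equal blocks and values in $[1/4,3/4]$ such that
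\[
R_n(w_n)=\frac{\log n}{4n}+O\Big(\frac1n\Big),\qquad R_n^X(w_n,f)=O(n^{-41/40}).
\]
Moreover, $R_{n+m}(w_n)=O(n^{-41/40})$ for some $m=O(n/\log n)$.
\end{theorem}

Without the feature, even an estimator that knows $w_n$ suffers the full minimax order $\log n/n$. With the feature, such an estimator removes all but a polynomially small part of that risk.

\section{Discussion}\label{sec:discussion}

At a given sample size, a feature with Gaussian noise can change the optimal risk drastically. Up to a remainder of order $1/n$, however, it never does more than doubling the number of nodes would. Three limits of these results should be kept in mind. First, Algorithm~\ref{alg} is not efficient, so features may still improve a particular method such as neighborhood smoothing. Second, some condition on the noise is needed, since discrete noise can leave $f(u_i)$ exactly recoverable. Third, for $m=n$ and $\rho=d/n$ the remainder in Theorem~\ref{thm:exchange} is of order $\rho^2\kappa/d$. This leaves room for substantial gains in networks of small degree, such as school friendship networks.

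\appendix

\section{Proof of Theorem~\ref{thm:exchange}}

In the spectral expansion $w=\sum_k\lambda_k\phi_k\otimes\phi_k$ over nonzero eigenvalues, $\phi_k(u)=\langle w(u,\cdot),\phi_k\rangle/\lambda_k$. Hence, for $i\neq j$, $P_{ij}$ is almost surely a function of $(Z_i,Z_j)$. Given the slices, the features are therefore independent of the edges and their probabilities. Their conditional law is $Q=\bigotimes_i(\nu_{Z_i}*\Phi)$, where $\nu_z$ is the law of $f(u_1)$ given $Z_1=z$. We set $D_{n,m}=\E\,\KL(Q\,\|\,\Pi)$.

\paragraph{The risk inequality.}
Let $Y$ be Bernoulli with mean at most $\rho$. For $a,b\in[0,\rho]$ put
\[
\varphi(a)=\E\exp\{-\alpha[(a-Y)^2-(b-Y)^2]\}.
\]
The exponent is at most $2\alpha\rho=2/5$ in absolute value, and $\E(a-Y)^2\le\rho$. So $\varphi''\le4\alpha^2\rho e^{2/5}-2\alpha e^{-2/5}<0$. Define
\[
\Gamma_t=\int\exp\Big\{-\alpha\sum_{s\le t}\big[(a_s(x)-Y_s)^2-(b_s-Y_s)^2\big]\Big\}\,\Pi(dx).
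\]
The functions $a_s$ depend only on $\bm A'$. Conditioning on $(\bm u,\bm A',Y_1,\dots,Y_{t-1})$ and taking $b=b_t$, we find that $\Gamma_t/\Gamma_{t-1}$ has conditional mean $\int\varphi(a_t)\,d\Pi_t\le\varphi(b_t)=1$. Thus $\E\log\Gamma_J\le0$. By the Gibbs variational inequality,
\[
\log\Gamma_J\ge-\alpha\int\sum_{t\le J}\big[(a_t-Y_t)^2-(b_t-Y_t)^2\big]\,dQ-\KL(Q\,\|\,\Pi).
\]
In the expectation of each bracket we may replace $Y_t$ by its conditional mean $P_t=P_{i_tj_t}$. The conditional independence above gives
\[
\E\int(a_t-P_t)^2dQ=\E(a_t(\bm X)-P_t)^2\le\MSE(\hat P;w,f).
\]
By convexity and exchangeability,
\[
\MSE(\tilde P;w)\le\frac1J\sum_t\E(b_t-P_t)^2\le\MSE(\hat P;w,f)+\frac{5\rho D_{n,m}}J .
\]
The inequality follows since $J\ge m^2/2$.

\paragraph{Part (a).}
If $\|x\|^2\le pM$, then $\KL\big(N(x,\sigma^2I_p)\,\|\,N(0,(M+\sigma^2)I_p)\big)\le\kappa$. Keeping only the first component of $\Pi$ and using convexity gives $\KL(Q\|\Pi)\le\log2+N\kappa$.

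\paragraph{Part (b).}
Fix $L$, an index $l\le L$ and a node $i>L$. By Hoeffding's inequality and a union bound over $k$,
\[
\tilde d(i,l)=\max_{k\in T\setminus\{i,l\}}|\langle Z_i-Z_l,Z_k\rangle|+o_P(1)
=\sup_z|\langle Z_i-Z_l,z\rangle|+o_P(1),
\]
where $z$ ranges over the support of the law of $Z_1$. The support lies in the unit ball and almost surely contains $Z_i$ and $Z_l$. So the supremum lies between $\frac12\|Z_i-Z_l\|^2$ and $\|Z_i-Z_l\|$, and
\begin{equation}\label{eq:cluster}
\|Z_i-Z_{c_L(i)}\|^2\le2\min_{l\le L}\|Z_i-Z_l\|+o_P(1).
\end{equation}
By exchangeability the $o_P(1)$ term is uniform in $i$ and $m$. The minimum tends to $0$ in probability as $L\to\infty$, because $L^2[0,1]$ is separable.

Fix $\varepsilon>0$. There is a continuous map $z\mapsto\bar\nu_z$ with $\E W_2^2(\nu_{Z_1},\bar\nu_{Z_1})\le\varepsilon$. To construct it, round $f$ to a fine finite net, approximate the vector of conditional probabilities of the net points in $L^1$ by a continuous function of $z$, and project onto the simplex. By \eqref{eq:cluster} and bounded convergence, we can fix $L$ so that $\E W_2^2(\bar\nu_{Z_i},\bar\nu_{Z_{c_L(i)}})\le\varepsilon$ for all large $n$ and all $i>L$.

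Choose $\nu_l$ nearest to $\bar\nu_{Z_l}$ in a fixed finite $\sqrt\varepsilon$-net contained in $\mathcal V$. Then $\E W_2^2(\nu_{Z_i},\nu_{c_L(i)})\le9\varepsilon$ for $i>L$. Joint convexity gives $\KL(\nu*\Phi\,\|\,\nu'*\Phi)\le W_2^2(\nu,\nu')/(2\sigma^2)$. Keep only the component $\Pi_{\bm\nu}$ of $\Pi$, and note that $\bm\nu$ ranges over a fixed finite set. We get $D_{n,m}\le C_\varepsilon+9\varepsilon N/(2\sigma^2)$, with $C_\varepsilon$ independent of $n$ and $m$. Since $\varepsilon$ is arbitrary, (b) follows. \qed

\section{Proofs of Corollary~\ref{cor} and Theorem~\ref{thm:oracle}}

We write $\Ent$ and $\MI$ for entropy and mutual information in nats. The Bernoulli divergence satisfies
\begin{equation}\label{eq:kl}
2(x-y)^2\le\kl(x,y)\le\frac{(x-y)^2}{y(1-y)} .
\end{equation}
We also use the \emph{two-point bound}: if two laws have divergence at most $b$ and targets $\theta,\theta'$, then the two squared error risks of any estimator sum to at least $\frac14e^{-b}\|\theta-\theta'\|^2$. This follows from \citet[Lemma~2.6]{tsybakov}.

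\begin{lemma}\label{lem:lower}
$R_n^X(w,f)\ge e^{-pM/\sigma^2}G_{n-2}$ for $n\ge2$.
\end{lemma}

\begin{proof}
Reveal $u_2,\dots,u_n$. The data relevant to $u_1$ are then $\mathcal Y=(u_j,A_{1j})_{j\ge3}$ and $\bm X_1$. Averaging over $u_2$ gives $R_n^X\ge\E\|Z_1-\E(Z_1\mid\mathcal Y,\bm X_1)\|^2$. Let $u,u'$ be independent draws from the posterior of $u_1$ given $\mathcal Y$. Let $p_u$ be the density of $N(f(u),\sigma^2I_p)$, and let $\bar p=\E(p_u\mid\mathcal Y)$. By Bayes' rule the last risk equals
\[
\frac12\,\E\Big[\|w(u,\cdot)-w(u',\cdot)\|^2\int\frac{p_up_{u'}}{\bar p}\Big].
\]
Without the integral this is $G_{n-2}$. By Cauchy--Schwarz, the integral is at least
\[
\Big(\int\sqrt{p_up_{u'}}\Big)^2=e^{-\|f(u)-f(u')\|^2/(4\sigma^2)}\ge e^{-pM/\sigma^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Part (a) is Theorem~\ref{thm:exchange}(a) with $\rho=1$; take $m=n$ for the rate statement. In part (b) the remainder is $o(1/n)$ by Theorem~\ref{thm:exchange}(b). By Lemma~\ref{lem:lower} it suffices to show $G_k\ge c/k$ for large $k$.

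Write $Z(u)=w(u,\cdot)$. There is an interval $[a,b]$ on which $Z$ is Lipschitz and for which $Z(a)\ne Z(b)$. For $t=k^{-1/2}$,
\[
\int_a^{b-t}\big(Z(u+t)-Z(u)\big)\,du=t\big(Z(b)-Z(a)\big)+O(t^2),
\]
so $\int_a^{b-t}\|Z(u+t)-Z(u)\|^2du\ge ct^2$. By \eqref{eq:kl}, the laws of $\mathcal Y_k$ given $u_0=u$ and given $u_0=u+t$ have divergence $O(kt^2)=O(1)$. Integrating the two-point bound over $u$ gives $G_k\ge c'/k$.
\end{proof}

From now on in this appendix, $\eta\le w\le1-\eta$. Put $I_k=\MI(u_0;\mathcal Y_k)=\MI(Z_0;\mathcal Y_k)$ and $g_k=I_{k+1}-I_k$. Then $g_k$ is the expected Bernoulli divergence of $P_{0,k+1}$ from its conditional mean given $(\mathcal Y_k,u_{k+1})$. By \eqref{eq:kl}, $g_k\le2G_k/\eta$.

\begin{lemma}\label{lem:hardy}
For $n\ge4$, $R_n(w)\le\dfrac{32}{\eta n^2}\displaystyle\sum_{k=0}^{n-2}(k+1)G_k$.
\end{lemma}

\begin{proof}
Let $h=\lfloor n/2\rfloor$. Let $\bm A'$ be the entries with an endpoint in $\{1,\dots,h\}$, and $\bm A''$ the others. Since the labels are independent, the chain rule gives
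\[
\MI(\bm u;\bm A)\le\sum_i\MI(u_i;\bm A,\bm u_{-i})=nI_{n-1},\qquad
\MI(\bm u;\bm A')=\sum_i\MI(u_i;\bm A',\bm u_{<i})\ge\sum_iI_{\min(i-1,h)} .
\]
The number of $i$ with $\min(i-1,h)\le k$ is at most $2(k+1)$. Subtracting the two bounds yields
\[
\MI(\bm u;\bm A''\mid\bm A')\le2\sum_{k=0}^{n-2}(k+1)g_k .
\]
Now expand the left side one entry of $\bm A''$ at a time. There are $\binom{n-h}2\ge n^2/16$ terms. Each is the expected divergence of some $P_{ij}$ from a featureless estimator that does not use $A_{ij}$. By \eqref{eq:kl}, each is at least $2R_n(w)$.
\end{proof}

Lemmas~\ref{lem:lower} and~\ref{lem:hardy} prove Theorem~\ref{thm:oracle}(a), part (b) for $\beta<2$, and the first claim of (c). The next lemma finishes (b).

\begin{lemma}
If $G_k=O(k^{-\beta})$ with $\beta>2$, then $R_n(w)=O(n^{-\beta})$.
\end{lemma}

\begin{proof}
\emph{Step 1: $w$ is a countable block model.} By the law of large numbers, $\mathcal Y_\infty$ determines $Z_0$. Every finite-valued function of $Z_0$ therefore has entropy at most $\lim I_k=\sum g_k<\infty$. It follows that $Z_0$ is discrete, that $\Ent(Z_0)=\sum g_k$, and that
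\[
H_k:=\Ent(Z_0\mid\mathcal Y_k)=\sum_{j\ge k}g_j=O(k^{1-\beta}).
\]
Call the atoms of $Z_0$ \emph{types}. Edge probabilities depend only on types. An \emph{automorphism} is a permutation of the types that preserves their masses and edge probabilities. A labeling of some nodes by types is \emph{correct} if it is the image of the true labeling under an automorphism.

Given a labeling of $k$ nodes, we label a further node by its posterior mode, using its edges to these nodes. With the true labels as input, the true type has posterior probability above $1/2$, except on an event of probability at most $H_k/\log2$. Outside this event, every correct labeling is extended correctly. So a correct labeling of $s$ given nodes extends correctly along any given sequence of further nodes, except on an event of probability
\begin{equation}\label{eq:extend}
\sum_{k\ge s}H_k/\log 2=O(s^{2-\beta})
\end{equation}
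or less.

\emph{Step 2: a correct labeling with probability $0.9$.} The infinite network determines the labeling up to an automorphism. This is a case of graphon uniqueness \citep{borgs}, and it has a short direct proof. Almost surely,
\[
\lim_{n\to\infty}n^{-1}\sum_{j\le n}(A_{ij}-A_{lj})A_{kj}=\langle Z_i-Z_l,Z_k\rangle
\]
for all distinct $i,l,k$. Every type occurs infinitely often, so these limits vanish for all $k$ exactly when $Z_i=Z_l$. The network thus determines the classes of equal type, their frequencies and their edge densities. Two labelings compatible with these data differ by an automorphism.

Fix $s$ so that \eqref{eq:extend} is at most $0.05$. By martingale convergence, for some $t$ the network on $t$ nodes gives a correct labeling of the first $s$ nodes with probability at least $0.95$. After extension, any set of at least $t$ nodes can be labeled correctly from its own edges with probability at least $0.9$.

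\emph{Step 3: a polynomially small failure probability.} Given a large number $k$ of nodes, set aside a set $B$ of $\lfloor k/2\rfloor$ of them. From the rest, take $\lceil\log^2k\rceil$ disjoint seed sets of size $\lceil\sqrt k\rceil$. Label each seed by Step 2 and extend its labeling to $B$. The seeds are independent, so a majority are correct except with probability $e^{-c\log^2k}$. By \eqref{eq:extend}, all correct seeds extend correctly except with probability $O(k^{1-\beta/2}\log^2k)$. Output a labeling of $B$ that agrees, up to automorphisms, with a majority of the extensions. It is correct with probability $1-O(k^{-\gamma})$, where $\gamma=(\beta-2)/3$.

\emph{Step 4: the estimator.} Fix an integer $r\ge\beta/\gamma$. Split the nodes $3,\dots,n$ into $2r-1$ nearly equal groups and apply Step 3 in each. For each resulting set $B$, compute the posterior mean of $P_{12}$ given the types in $B$ and the edges from $\{1,2\}$ to $B$, with the estimated types plugged in. Output the median of these numbers.

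If the labeling of $B$ is correct, its number equals the posterior mean $P^*_B$ based on the true types. Under that posterior the types of nodes $1$ and $2$ are independent, so the Efron--Stein inequality gives $\E(P_B^*-P_{12})^2\le2G_{|B|}$. When at least $r$ groups are correct, the median has squared error at most $\sum_B(P_B^*-P_{12})^2$. The groups are independent, so $r$ or more of them fail with probability $O(n^{-r\gamma})$. The risk is therefore $O(n^{-\beta})$.
\end{proof}

\begin{proof}[The example in Theorem~\ref{thm:oracle}(c)]
Take a type $0$ of mass $1/2$, and types $(k,s)$ of mass $2^{-k-2}$ for \emph{levels} $k\ge1$ and \emph{signs} $s=\pm1$. For $j\ge1$ and $2^{j-1}\le k<2^j$, put
\[
n_j=2^{2^{j+1}},\qquad\delta_k=\frac{2^{k/2}}{8n_j}\le\frac{2^{-3k/2}}{32}.
\]
Let
\[
w(0,0)=\frac14,\qquad w\big(0,(k,s)\big)=\frac12+\frac1{8k}+s\delta_k,\qquad w\big((k,s),(k,s')\big)=\frac12+\frac{ss'}4,
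\]
and let $w=1/2$ between different levels $k,k'\ge1$. The first coordinate of $f$ is $s\sqrt M$ on type $(k,s)$, and all other values of $f$ are $0$.

\emph{With features.} The mean degree fraction is below $0.42$ for type $0$, and equals $\frac12+\frac1{16k}+\frac{s\delta_k}2$ for type $(k,s)$. The values for level $k$ are at distance at least $1/(32k(k+1))$ from those of other levels. With probability $1-O(n^{-2})$, no node has level above $3\log_2n$. By Hoeffding's inequality, the degrees then identify type $0$ and all levels, except with probability $O(n^{-2})$.

For $i\in\{1,2\}$ in level $k$, estimate its sign by that of $\sum_l(A_{il}-\frac12)\sign(X_{l1})$, summed over the nodes $l\ge3$ in level $k$. By Bernstein's inequality, given the types of nodes $1$ and $2$, this fails with probability at most $e^{-cn2^{-k}}$. A wrong sign matters only if the other endpoint is in level $k$, or is of type $0$. In the latter case the error is $2\delta_k$. The plug-in estimator thus has risk at most
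\[
O(n^{-2})+C\sum_k2^{-k}(2^{-k}+\delta_k^2)e^{-cn2^{-k}}=O(n^{-2}).
\]

\emph{Without features.} Let $n=n_j$ and $2^{j-1}\le k<2^j$. Let $E_k$ be the event that node $1$ is in level $k$, node $2$ has type $0$, and at most $n2^{-k}$ other nodes are in level $k$. By Markov's inequality, $\Pr(E_k)\ge2^{-k-3}$. Flipping all signs in level $k$ preserves the law of the types and the event $E_k$. On $E_k$ it changes $P_{12}$ by $2\delta_k$, while the two conditional laws of $\bm A$ have divergence at most
\[
2n^22^{-k}\cdot\tfrac{16}3(2\delta_k)^2\le1 .
\]
By the two-point bound, $E_k$ contributes at least $c2^{-k}\delta_k^2=c'n^{-2}$ to the risk of any featureless estimator. These events are disjoint, and there are $2^{j-1}=\frac14\log_2n$ of them.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Only the first coordinate of $f$ will be nonzero, and it takes the values $\pm\sqrt M$. Put $y_i=\sign(X_{i1})$ and $\mu=\E\sign(\sqrt M+e_{11})>0$.

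\paragraph{The case $m\ge n$.}
Let $s(u)=\pm1$ on the two halves of $[0,1]$. Take $w(u,v)=\frac12+\epsilon s(u)s(v)$ and $f_1=\sqrt M s$, with $\epsilon^2=c_1/N$. The estimator $\frac12+\epsilon\mu^2y_1y_2$ has risk $\epsilon^2(1-\mu^4)$. Without features, reveal all labels except $u_1$. The risk is then at least $\epsilon^2(1-v)$, where $v$ is the total variation distance between the two possible laws of the first row. By Pinsker's inequality, $v\le\mu^4/2$ for small $c_1$. The gap is at least $c_1\mu^4/(2N)$, and $1/N\ge N/(4m^2)$.

\paragraph{The construction for $m<n$.}
We hide a low-rank matrix behind a mask whose key is carried by the features. By monotonicity of $R_N$ we may assume $m\ge C_0\sqrt n$, where $C_0$ is a large constant. Put
\[
s=\lfloor\mu\sqrt n/8\rfloor,\qquad L=n^6,\qquad\theta=\lfloor Ls/m\rfloor/L,\qquad r=\lfloor\theta n-s/2\rfloor .
\]
Then $\theta\le1/16$, $r\ge1$ and $\theta N\le32s^2/(\mu C_0)$. Below, $\varepsilon$ denotes quantities that can be made arbitrarily small by taking $C_0$, and then $n$, large.

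The type of a node is a uniform pair $(a,z)$, with \emph{identifier} $a\in\{1,\dots,L\}$ and $z\in\F^r$. Declare $\theta L$ identifiers \emph{left}, another $\theta L$ \emph{right}, and the rest \emph{plain}. There are $2^{5s^2}$ \emph{keys} $k$. Draw independent fair bits $B_{ab}=B_{ba}$ and $S^k_{ab}$, and fair signs $\xi^k_a$. For left $a$ and right $b$, set
\[
w_k\big((a,z),(b,z')\big)=\langle z,z'\rangle+S^k_{ab}\pmod2,
\]
and extend by symmetry. For all other pairs set $w_k=B_{ab}$. Under key $k$, the feature mean is $\sqrt M\xi^k_a$. We first bound risks averaged over $(B,S,\xi)$ and a uniform key.

\paragraph{With features and $n$ nodes.}
Call an assignment $a'$ of identifiers to the nodes \emph{admissible} if
\begin{itemize}
\item it is injective and has at most $n/4$ values that are not plain, and
\item $A_{ij}=B_{a_i'a_j'}$ whenever $a_j'$ is plain, $i\ne j$ and $\{i,j\}\ne\{1,2\}$.
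\end{itemize}
The true assignment $a$ is admissible with probability $1-O(n^{-4})$. Suppose that $a$ and $a'$ satisfy the first condition and differ at $d\ge1$ nodes. At least $n/2$ nodes $j$ are plain under both. Admissibility of $a'$ thus forces at least $dn/4-d-1$ nontrivial equations $B_{a_ia_j}=B_{a_i'a_j'}$. Each entry of $B$ occurs at most once on each side, so these equations form paths and cycles, and at least half of them are independent. They all hold with probability at most $2^{-dn/10}$. Since $\sum_{d\ge1}(nL)^d2^{-dn/10}\le e^{-cn}$, we recover all identifiers with probability $1-O(n^{-4})$.

Next choose the key that maximizes $\sum_i\xi^k_{a_i}y_i$. Comparing each score with $\mu n/2$ and using Hoeffding's inequality, this fails with probability at most $2^{5s^2}e^{-\mu^2n/8}\le e^{-cn}$.

Now $P_{12}$ is known unless one endpoint, say node $1$, is left and the other is right. Among the nodes $3,\dots,n$, the numbers of left and of right nodes have mean $r+s/2+O(1)$ and variance at most $\theta N$. By Chebyshev's inequality, both are at least $r+s/4$ with probability $1-\varepsilon$. Any $r+j$ uniform vectors span $\F^r$ with probability at least $1-2^{-j}$. So with probability $1-\varepsilon$, both the left and the right vectors of these nodes span $\F^r$.

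In that case, remove the mask. On the right nodes other than node $2$, write row $1$ as a linear combination of the other left rows. The same combination expresses $z_1$, and so gives $\langle z_1,z_2\rangle$ and $P_{12}$. As $\theta^2\ge c/n$, the average risk is at most $\varepsilon\theta^2$.

\paragraph{Without features and $N$ nodes.}
Condition on the event $E$ that node $1$ is left and node $2$ is right, which has probability $\theta^2$. Reveal the identifiers. With probability $1-\varepsilon$ they are distinct, and the numbers $N_1,N_2$ of left and right nodes lie in $[r+s,r+2s]$. The left--right block of $\bm A$ is $UV^\top+S^k$, where $U$ and $V$ are uniform with $r$ columns. The other entries are determined by the identifiers.

Except with probability $2^{1-s}$, both $U$ and $V$ have rank $r$, and then $UV^\top$ is uniform on the matrices of rank $r$. Each such matrix has at most $2^{r^2}$ factorizations. These matrices therefore form a fraction at least $\frac122^{-(N_1-r)(N_2-r)}\ge2^{-4s^2-1}$ of all $N_1\times N_2$ matrices. Mixing over the keys averages $2^{5s^2}$ independent uniform translates of this law. The expected $\chi^2$ divergence of the mixture from the uniform law is thus at most $2^{4s^2+1-5s^2}=o(1)$.

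Under the uniform law, every predictor of $A_{12}$ from the other entries has risk at least $1/4$, and here $P_{12}=A_{12}$. The Bayes risk given $E$ therefore has mean at least $1/4-\varepsilon$ over $(B,S,\xi)$. It never exceeds $1/4$.

\paragraph{Choice of the class.}
By Markov's inequality, some $(B,S,\xi)$ makes this Bayes risk at least $1/5$ and makes the average risk with features at most $\theta^2/200$. Let $\mathcal C$ consist of the keys whose risk with features is at most $\theta^2/20$. At most one tenth of the keys are discarded. So every featureless estimator has risk at least $1/10$, given $E$, at some key in $\mathcal C$. Hence $R_N(\mathcal C)-R_n^X(\mathcal C)\ge\theta^2/20\ge cN/m^2$. \qed

\section{Proof of Theorem~\ref{thm:finite}}

Let $K=2^r$ be the largest power of two not exceeding $n^{1/4}$, and let $\ell=\log K$. Index $K$ equal intervals of $[0,1]$ by $\F^r$, and let $z_i$ be the index of the interval containing $u_i$. Put $s(a)=1$ for intervals in $[0,1/2]$ and $s(a)=-1$ for the others. Let
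\[
y_i=\sign(X_i),\qquad\mu=\E[y_1s(z_1)]>0,\qquad\gamma=\frac{\mu^2}{16},\qquad\epsilon^2=\frac{4(\ell-\gamma)}n .
\]
The constant $\mu$ depends only on $\sigma$. With $\chi(a,b)=(-1)^{\langle a,b\rangle}$, define $w_n$ by
\[
P_{ij}=\tfrac12+\tfrac\epsilon2\,\chi(z_i,z_j).
\]

\begin{lemma}\label{lem:recover}
Consider $k+2$ nodes, and let $T=\{3,\dots,k+2\}$ and $\Lambda=(k-1)\epsilon^2/4$. Let $\mathcal Z$ be a set of labelings of $T$ that depends only on the features in $T$. Suppose that it contains the true labeling $z$ with probability $1-O(1/n)$, and that $|\mathcal Z|\le e^{k(\ell-\zeta)}$, where
\[
\zeta\ge0,\qquad|\Lambda-\ell|\le1,\qquad\Lambda-\ell+\tfrac34\zeta\ge\ell^{-2}.
\]
Then $\chi(z_1,z_2)$ can be recovered from $\mathcal Z$ and the entries other than $A_{12}$, with error probability $O(K^{-1/9})$.
\end{lemma}

\begin{proof}
Note that $k\sim n$. Call a labeling \emph{balanced} if each value has frequency within $n^{-1/4}/K$ of $1/K$. With probability $1-O(1/n)$, $z$ is balanced and lies in $\mathcal Z$. We condition on labels and features in $T$ for which this holds. Put $Y_{ij}=2A_{ij}-1$, and let $\hat z$ maximize
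\[
S(z')=\epsilon\sum_{i<j\in T}Y_{ij}\chi(z_i',z_j')
\]
over the balanced $z'\in\mathcal Z$. Fix $\delta=10^{-3}$.

\emph{Step 1: overlap and entropy.} Let $\pi$ be the joint empirical law of $(z_j,z_j')_{j\in T}$. Let $\Xi$ be the Hadamard matrix with entries $\chi(a,a')\chi(b,b')$, indexed by the pairs $(a,b)$ and $(a',b')$. Its operator norm is $K$. Define
\[
\bar q=\pi^\top\Xi\pi,\qquad D=\sum_{a,b}\pi(a,b)\log\big(K\pi(b\mid a)\big).
\]
At most $e^{k(\ell-D)}$ labelings $z'$ have joint law $\pi$. Split $\pi=\pi'+\pi''$, where $\pi'$ keeps the entries with $\pi(b\mid a)\ge\ell^{-8}$, and let $\theta$ be the mass of $\pi'$. Write $D$ as an average of the nonnegative function $x\log x-x+1$ at $x=K\pi(b\mid a)$, and keep only the entries of $\pi'$. This gives $D\ge\theta(\ell-8\log\ell-1)$. Since $\|\pi\|_2^2\le2/K$ and $\|\pi''\|_2^2\le2\ell^{-8}/K$,
\[
\bar q=\pi'^\top\Xi\pi'+\pi''^\top\Xi(\pi+\pi')\le\theta^2+4\ell^{-4}.
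\]
Let $q$ be the positive part of the average of $\chi(z_i,z_j)\chi(z_i',z_j')$ over $i<j$ in $T$. This average is within $2/k$ of $\bar q$. So $\vartheta=(q-5\ell^{-4})_+^{1/2}$ is at most $\theta$, and
\begin{equation}\label{eq:overlap}
\Lambda\frac{2q}{1+q}\le(1+o(1))\frac{2\vartheta}{1+\vartheta^2}\,D+O(\ell^{-3})
\end{equation}
uniformly in $\pi$.

\emph{Step 2: $\hat z$ has $\bar q\ge1-\delta^2$.} Put $\lambda=\binom k2\epsilon^2=2k\Lambda$ and $t=n^{2/3}$. By Hoeffding's inequality, $S(z)\ge\lambda-t$ with probability $1-O(1/n)$. The variable $S(z')-qS(z)$ has nonpositive mean, and its squared coefficients sum to $\lambda(1-q^2)$. Hence, for $q<1$,
\[
\Pr\{S(z')\ge S(z)\ge\lambda-t\}\le\Pr\{S(z')-qS(z)\ge(1-q)(\lambda-t)\}\le\exp\Big(t-k\Lambda\frac{1-q}{1+q}\Big).
\]
Summed over the $z'\in\mathcal Z$ with a given $\pi$, this is at most $e^{t+k\Psi}$, where
\[
\Psi=\ell-\Lambda-\max(\zeta,D)+\Lambda\frac{2q}{1+q}.
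\]
Suppose that $\bar q<1-\delta^2$. If $\vartheta\le1/10$, the right side of \eqref{eq:overlap} is at most $D/4+O(\ell^{-3})$, so
\[
\Psi\le\ell-\Lambda-\tfrac34\zeta+O(\ell^{-3})\le-\ell^{-2}/2 .
\]
If $\vartheta>1/10$, then $D\ge\ell/11$ and $2\vartheta/(1+\vartheta^2)$ is bounded away from $1$, so $\Psi\le-c\ell$. There are at most $(k+1)^{K^2}\le e^t$ laws $\pi$. A union bound proves the claim, with failure probability $O(1/n)$.

\emph{Step 3: $\hat z$ is close to an isometric image of $z$.} The argument is in the style of linearity testing \citep{blr}. Let $\pi$ now be the joint law for $\hat z$, and put
\[
F(a,b)=\frac1k\sum_{j\in T}\chi(a,z_j)\chi(b,\hat z_j).
\]
Then $\bar q=\sum\pi F$, and $|F(x+x')-F(x')|\le1-F(x)$ for all $x,x'\in\F^{2r}$. By Markov's inequality, the set $\{F\ge1-\delta\}$ has $\pi$-mass at least $1-\delta$. Its first coordinates thus cover more than half of $\F^r$, so every $a$ is a sum of two of them. This gives $\tau(a)$ with $F(a,\tau(a))\ge1-2\delta$. Since $\hat z$ is balanced, for $b\ne\tau(a)$ we have
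\[
|F(a,b)|\le|F(0,b+\tau(a))|+2\delta\le3\delta .
\]
As $F(a+a',\tau(a)+\tau(a'))\ge1-4\delta$, the map $\tau$ is linear. Its graph contains $\{F\ge1-\delta\}$. So for independent uniform $a,a'$,
\[
\E[\chi(a,a')\chi(\tau(a),\tau(a'))]\ge\bar q-4\delta-o(1)>\tfrac12 .
\]
The left side is $2^{-d}$, where $d$ is the rank of the bilinear form $\langle a,a'\rangle+\langle\tau(a),\tau(a')\rangle$. Therefore $d=0$, and $\tau$ preserves $\chi$.

\emph{Step 4: the two remaining nodes.} For $i\in\{1,2\}$, let $\hat z_i$ maximize $(k\epsilon)^{-1}\sum_{j\in T}Y_{ij}\chi(b,\hat z_j)$ over $b$. These edges have not been used before. The statistic has conditional mean $F(z_i,b)$, and deviates from it by $x$ in a given direction with probability at most $e^{-2\Lambda x^2}$. Comparing each statistic with $3/4$ gives
\[
\Pr\{\hat z_i\ne\tau(z_i)\}\le e^{-2\Lambda(1/4-2\delta)^2}+Ke^{-2\Lambda(3/4-3\delta)^2}=O(K^{-1/9}).
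\]
The output is $\chi(\hat z_1,\hat z_2)$.
\end{proof}

\paragraph{With the feature.}
Take $k=n-2$, so that $\Lambda=\ell-\gamma-o(1)$. Let $\mathcal Z=\{z':\sum_{j\in T}y_js(z_j')\ge\mu k/2\}$. By Hoeffding's inequality, Lemma~\ref{lem:recover} applies with $\zeta=\mu^2/8=2\gamma$. Hence $R_n^X(w_n,f)=O(\epsilon^2K^{-1/9})=O(n^{-41/40})$.

\paragraph{With additional nodes.}
Let $k$ be the least integer with $\Lambda\ge\ell+\ell^{-2}$. Put $N=k+2$, so that $m=N-n\sim\gamma n/\ell$. Lemma~\ref{lem:recover} applies to the set of all labelings with $\zeta=0$, and gives $R_N(w_n)=O(n^{-41/40})$.

\paragraph{With neither.}
Let $\bm A$ be the network on these $N$ nodes. The labels $z_1,\dots,z_{2r}$ span $\F^r$ with probability at least $1-1/K$. In that case each further $z_i$ is determined by them and the values $\chi(z_i,z_j)$, $j\le2r$. Lemma~\ref{lem:recover} and Fano's inequality give
\[
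\Ent(\bm z\mid\bm A)\le2r\ell+O(N\ell^2K^{-1/9})=O(n/\ell^2).
\]
Since $\Ent(\bm A)=\Ent(\bm A\mid\bm z)+N\ell-\Ent(\bm z\mid\bm A)$, the choice of $N$ yields
\[
\binom N2\log2-\Ent(\bm A)=\binom N2\Big(\frac{\epsilon^2}2+O(\epsilon^4)\Big)-N\ell+\Ent(\bm z\mid\bm A)=O(n/\ell^2).
\]
Expand the left side by the chain rule, placing last the $\binom{m+2}2$ entries within a set of $m+2$ nodes. Every term is nonnegative. Each of the last entries is conditioned on all other entries of an $n$-node subnetwork that contains it. Let $\bar P$ be the featureless posterior mean of $P_{12}$ at size $n$. By \eqref{eq:kl}, each of the last terms is at least $2\E(\bar P-\frac12)^2$. Therefore
\[
\E(\bar P-\tfrac12)^2=O\Big(\frac n{\ell^2m^2}\Big)=O\Big(\frac1n\Big),
\]
and
\[
R_n(w_n)=\frac{\epsilon^2}4-\E(\bar P-\tfrac12)^2=\frac{\log n}{4n}+O\Big(\frac1n\Big).
\]
All three claims of Theorem~\ref{thm:finite} are now proved. \qed

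\end{document}
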